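# Phases and memory lifetimes of the softmax associative memory via mixed norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Hopfield network with a softmax hidden layer stores exponentially many patterns. For Gaussian patterns, Ota and Taki derived by counting arguments a finite-temperature diagram with three phases and a retrieval spinodal. In this paper we prove a variational formula for the quenched free energy at every load, temperature, and attention sharpness. It holds for all product ensembles of patterns and visible neurons and, under a Gärtner–Ellis type condition, for arbitrary ensembles and similarity kernels. For Gaussian patterns it confirms the three known branches at low temperature and corrects the diagram at high temperature, where a fourth phase appears. We prove that the attention weights of this phase follow a two-parameter Poisson–Dirichlet law. For the Langevin dynamics we determine the sharp retrieval capacity of every sub-Gaussian ensemble and the exact exponent of the lifetime of a Gaussian memory. At small enough load, retrieval survives at every temperature, including those beyond the predicted end of the metastable region.

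## I. Introduction

An associative memory stores patterns as minima of an energy and recalls them by relaxation [1]. Sharpening the interaction raises the number of stored patterns from linear to polynomial [2] and then to exponential [3] in the number of neurons. The log-sum-exp energy reaches the exponential scale with an update rule that is softmax attention [4]. It is Model B of the bipartite architecture of Krotov and Hopfield [5]. Lucibello and Mézard [6] found its zero-temperature capacity by treating the crosstalk as a random energy model (REM) [7].

Ota and Taki [8] took this model to finite temperature. Expanding the partition function in copies, they obtained paramagnetic, condensed, and frozen phases for Gaussian patterns, and located the loss of retrieval by the defection of one copy. They left other ensembles and the actual relaxation dynamics as open problems. For a variant on the sphere, Petrova, Polyachenko, and State computed a retrieval boundary and tested a Kramers picture of escape by simulation [9, 10]. These analyses are at the level of theoretical physics. Related sums occur in information theory, in Rényi resolvability [11] and in Merhav's annealed free energy for the output of a random code, which has a bulk and a sparse branch [12]. The memory problem calls for the quenched value, for continuous as well as discrete variables, and for control of the dynamics.

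Sec. III gives the quenched free energy for general ensembles and applies it to Gaussian patterns. The diagram of [8] turns out to be incorrect at high temperature, where the equilibrium is a new phase with attention shared among a few patterns. Sec. IV treats the Langevin dynamics started at a stored pattern. We find the load at which the lifetime drops from exponential to bounded, and compute the exponent below that load. The proofs are in the appendices.

Both parts rest on one observation. The Boltzmann factor of a pattern and a visible state can be integrated over these two variables in either order. The two resulting mixed norms determine the free energy. When the Boltzmann factor is replaced by the indicator that a rival pattern beats the retrieved one, they determine the rate of escape toward rivals.

## II. Preliminaries

### A. Overview of Model B

There are $N$ visible neurons $v\in\mathbb R^N$ and $N_h=\lceil e^{\alpha N}\rceil$ independent, identically distributed patterns $\xi_\mu$, with $\alpha>0$. As in [8], the hidden neurons are eliminated adiabatically. The energy and the attention weights are then

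$$
E(v)=\frac{|v|^2}{2}-\frac1\lambda\log\sum_\mu e^{\lambda\xi_\mu\cdot v},
\qquad
f_\mu(v)=\frac{e^{\lambda\xi_\mu\cdot v}}{\sum_\nu e^{\lambda\xi_\nu\cdot v}},
\tag{1}
$$

where $\lambda>0$ is the sharpness. The temperature is $T=1/\beta>0$, and $s=\beta/\lambda$ is the copy number of [8], which need not be an integer. We write "w.h.p." for "with probability tending to one as $N\to\infty$". The constants $c,C>0$ do not depend on $N$ and may change from line to line.

### B. Partition function

We work in a more general setting. Let the pattern law $\pi=\pi_N$ and the visible reference measure $\rho=\rho_N$ be probability measures on arbitrary spaces, and let $k=k_N(\xi,v)\ge0$ be a measurable kernel. Put

$$
Z_s=\int\Big(\sum_\mu k(\xi_\mu,v)^{1/s}\Big)^{s}\rho(dv),
\qquad
Z_0=\int\max_\mu k(\xi_\mu,v)\,\rho(dv).
\tag{2}
$$

Then $Z_s$ is nondecreasing in $s\ge0$. Model B is the case $k=e^{\beta\xi\cdot v}$, $\rho=\mathcal N(0,TI)$, in which $Z_s=\int e^{-\beta E}dv\big/\int e^{-\beta|v|^2/2}dv$. If $N^{-1}\log Z_s\to\varphi$, the free energy density is $-T\varphi$.

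## III. Equilibrium phases

### A. Variational formula

**Mixed norms.** For $\theta>0$ let $M_\theta(v)=\int k^{1/\theta}d\pi$ and $W(\xi)=\int k\,d\rho$, and define

$$
g_N(\theta)=\frac1N\log\int M_\theta^{\theta}\,d\rho,
\qquad
h_N(\theta)=\frac\theta N\log\int W^{1/\theta}\,d\pi .
\tag{3}
$$

The first has the form of Gallager's function [13]. By Hölder's inequality both are convex and nonincreasing. By Minkowski's inequality $h_N\le g_N$ on $(0,1]$ and $h_N\ge g_N$ on $[1,\infty)$. When they have pointwise limits $g,h$ with values in $(-\infty,\infty]$, we set

$$
G(\theta)=\alpha\theta+g(\theta),\qquad H(\theta)=\alpha\theta+h(\theta),\qquad \Psi=\max\{G,H\}.
$$

Thus $\Psi=G$ on $(0,1]$ and $\Psi=H$ on $[1,\infty)$.

We call the model *regular* if these limits exist, $G(\theta)\to\infty$ as $\theta\to\infty$, and each of $g,h$ has the following property, familiar from the Gärtner–Ellis theorem [14]. For some $\theta_0\in[0,\infty)$ it is infinite on $(0,\theta_0)$ and finite and differentiable on $(\theta_0,\infty)$. If $\theta_0>0$, its derivative tends to $-\infty$ as $\theta\downarrow\theta_0$.

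**Theorem 1.** *Let $N^{-1}\log N_h\to\alpha\in(0,\infty)$ and $s\ge0$. For every regular model, in probability,*

$$
\frac1N\log Z_s\ \longrightarrow\ \varphi=\max\Big\{\inf_{\theta>s}G(\theta),\ \inf_{\theta>0}\Psi(\theta)\Big\}.
\tag{4}
$$

*The same holds, with $\varphi=+\infty$ allowed and without assuming regularity, if $k=e^{\beta\xi\cdot v}$ and $\pi,\rho$ are the $N$-fold products of any two fixed probability laws on $\mathbb R$.*

**Ensemble dependence.** Table I lists four regular examples. In the last three the patterns have a fixed norm and $h$ is constant. Hence $\inf\Psi=\inf_{\theta\le1}G$, and the frozen branch described below, which comes from a minimum of $H$ at $\theta>1$, is absent. The second and third rows give the equilibrium free energy for the two ensembles left open in [8].

*Table I. Mixed norms for $k=e^{\beta\xi\cdot v}$. Spheres have radius $\sqrt N$, $z$ is standard Gaussian, and the maxima are over $0\le y<1$ and $r>0$. The first row is $+\infty$ for $\theta\le\beta$.*

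| Patterns | Visible | $g(\theta)$ | $h(\theta)$ |
|---|---|---|---|
| $\mathcal N(0,I)$ | $\mathcal N(0,TI)$ | $-\frac12\log(1-\beta/\theta)$ | $-\frac\theta2\log(1-\beta/\theta)$ |
| uniform $\pm1$ | $\mathcal N(0,TI)$ | $\log\mathbb E\cosh^\theta(\sqrt\beta z/\theta)$ | $\beta/2$ |
| sphere | $\mathcal N(0,TI)$ | $\max[\sqrt{\beta ry}+\frac\theta2\log(1-y)-\frac12(r-1-\log r)]$ | $\beta/2$ |
| sphere | sphere | $\max[\beta\sqrt y+\frac\theta2\log(1-y)]$ | $g(1)$ |

### B. Phase diagram for Gaussian patterns

**The four branches.** Let $\varepsilon>0$ solve $\varepsilon-\log(1+\varepsilon)=2\alpha$, and put

$$
T_{\rm F}=1+\frac1\varepsilon,\qquad
T_{\rm S}=1+\frac1{2\alpha},\qquad
T_{\rm P}=\frac{2\alpha(1-\lambda)}{\lambda^2},\qquad
\theta_*=\frac{1+\sqrt{1+2T/\alpha}}{2T}.
$$

Since $\varepsilon>2\alpha$, we have $T_{\rm F}<T_{\rm S}$. The paramagnetic, condensed, and frozen branches of [8], and a fourth branch, are

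$$
\begin{aligned}
\varphi_{\rm P}&=s\alpha-\tfrac12\log(1-\lambda), &
\varphi_{\rm C}&=\alpha-\tfrac12\log(1-\beta),\\
\varphi_{\rm F}&=\tfrac\beta2(1+\varepsilon), &
\varphi_{\rm S}&=\alpha\theta_*-\tfrac12\log(1-\beta/\theta_*).
\end{aligned}
$$

**Corollary 2.** *Consider Model B with standard Gaussian patterns. Let $\varphi_0$ equal $\varphi_{\rm F}$ for $T\le T_{\rm F}$, $\varphi_{\rm C}$ for $T_{\rm F}\le T\le T_{\rm S}$, and $\varphi_{\rm S}$ for $T\ge T_{\rm S}$. Then*

$$
\varphi=\begin{cases}\max\{\varphi_{\rm P},\varphi_0\},&T\le T_{\rm P},\\ \varphi_0,&T>T_{\rm P}.\end{cases}
$$

**Relation to the copy representation.** For $T\le1/\lambda$ only P, C, and F occur. In this range the corollary proves the free energy of [8], with P admissible for $T\le T_{\rm P}$.

For $T>\max\{1/\lambda,T_{\rm S}\}$, however,

$$
\varphi=G(\max\{s,\theta_*\})<G(1)=\varphi_{\rm C}.
$$

The rule of [8] selects the branch of lowest free energy, that is, of largest $\varphi$. It gives at least $\varphi_{\rm C}$ and therefore fails throughout this region. For instance, as $T\to\infty$ we have $\varphi\sim\sqrt{2\alpha/T}$, whereas $\varphi_{\rm C}\to\alpha$. At integer $\theta$, $G(\theta)$ is the annealed rate found in [8] for $\theta$ groups of copies. The new branch has $\theta_*<1$, which no partition of the copies represents.

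**Attention statistics.** The fourth phase occupies the region $T>\max\{T_{\rm S},T_{\rm P}\}$, equivalently $s<\theta_*<1$. It is thus the high-temperature phase for every $\alpha$ and $\lambda$. We call it the *split-attention phase* (S), for the following reason. Write $\langle\cdot\rangle$ for the Gibbs average, $f^\downarrow$ for the attention weights in decreasing order, and $\mathrm{PD}$ for the two-parameter Poisson–Dirichlet law [15].

**Theorem 3.** *In the setting of Corollary 2, let $T>\max\{T_{\rm S},T_{\rm P}\}$ and $x=s/\theta_*\in(s,1)$. For every bounded function $F$ of ranked probability sequences that is continuous in $\ell^1$,*

$$
\langle F(f^\downarrow)\rangle\longrightarrow\int F\,d\,\mathrm{PD}(x,-s)
$$

*in probability. In particular, $\langle\sum_\mu f_\mu^2\rangle\to(1-x)/(1-s)$.*

This participation ratio runs continuously from $0$ on the P–S boundary to $1$ on the C–S boundary. At a fixed visible state of the typical norm, the weights would follow Ruelle's law $\mathrm{PD}(x,0)$ [16]. The second parameter records the feedback of the attention on the visible neurons.

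## IV. Retrieval dynamics

Adding thermal noise to the visible equation of Model B gives the Langevin dynamics (see also [17])

$$
dv_t=\Big(\sum_\mu f_\mu(v_t)\,\xi_\mu-v_t\Big)dt+\sqrt{2T}\,dB_t,\qquad v_0=\xi_1 .
\tag{5}
$$

Following [8], we take $f_1$ as the order parameter of retrieval. For a fixed $p\in(0,1)$, the *lifetime* of the memory is

$$
\tau=\inf\{t\ge0:\ f_1(v_t)\le p\}.
$$

In this section, probabilities refer to the patterns and the noise together.

### A. Capacity at finite temperature

Let the pattern entries be independent copies of a centered variable $\zeta$ of unit variance that is sub-Gaussian, $\Lambda(u):=\log\mathbb Ee^{u\zeta}\le Cu^2$. With $z$ an independent standard Gaussian, put

$$
\Gamma(u)=\mathbb E\,\Lambda\big(u(\zeta+\sqrt T z)\big),
\qquad
\alpha_*(\lambda,T)=\max_{0\le u\le\lambda}\,[u-\Gamma(u)].
$$

Since $\Gamma(u)=O(u^2)$, we have $\alpha_*>0$ at every temperature. The expression has the form of the generalized mutual information of mismatched decoding [18], with its parameter capped at $\lambda$.

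**Theorem 4.** *If $\alpha<\alpha_*$, there is $c>0$ such that $\tau\ge e^{cN}$ w.h.p. If $\alpha>\alpha_*$, there is $C<\infty$ such that $\tau\le C$ w.h.p. For Gaussian patterns,*

$$
\alpha_*(\lambda,T)=
\begin{cases}
\lambda-\frac12\lambda^2(1+T),&\lambda(1+T)\le1,\\[1mm]
\dfrac1{2(1+T)},&\lambda(1+T)\ge1 .
\end{cases}
\tag{6}
$$

**Comparison with the one-copy spinodal.** As $T\to0$, Eq. (6) reduces to the capacity of [6]. Its first line appears in [8] as a continuum criterion, and is rejected there as an overestimate in favor of a one-copy criterion whose metastable region ends at $T=1/\lambda$. For the dynamics (5), the true threshold is Eq. (6). At $\lambda=1.5$ and $T=1$, for example, [8] has no retrieval region, while the lifetime is exponential for every $\alpha<1/4$.

To see the origin of the difference, let

$$
\ell(v)=\log\sum_{\mu\ge2}e^{\lambda(\xi_\mu-\xi_1)\cdot v},
\qquad
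\gamma=\mathcal N(\xi_1,TI),
\tag{7}
$$

so that $f_1=1/(1+e^\ell)$. The one-copy criterion expands $\int(1+e^\ell)^s\,d\gamma$ in powers of $e^\ell$ and asks whether $\int e^\ell d\gamma$ is exponentially small. This is sufficient for stability. When that integral is exponentially large, however, it is carried by the region $\ell>0$, where the expansion is no longer controlled. The dynamics may still need an exponential time to reach this region.

### B. Lifetime of a memory

Let the patterns be Gaussian. For $b>0$, $r>m^2$, and $0\le q<\frac12$, define

$$
\begin{aligned}
R_b(m,r)&=\tfrac12\big[b(r-2m+1)-1-\log\big(b(r-m^2)\big)\big],\\
J_b(q)&=\tfrac12\big[b+1-y^2-\log\big(y^2(1-2q)\big)\big],\qquad y=\sqrt{bq/2}+\sqrt{1+bq/2},\\
\psi(r)&=\min_{0<u\le\lambda}\,[\alpha/u+ur/2].
\end{aligned}
$$

Here $J_b$ is Shannon's cone exponent [19], and $\psi$ is the REM crosstalk term of [6]. Set

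$$
\Delta_{\rm coll}=\min\{R_\beta(m,r):\ m\le\psi(r)\},
\tag{8}
$$

$$
\Delta_{\rm riv}=\max\Big\{\min_q\big[J_\beta(q)+(q-\alpha)_+\big],\ \min_{q:\,J_1(q)\le\alpha}\big[\beta q+J_1(q)-\alpha\big]\Big\}.
\tag{9}
$$

**Theorem 5.** *For standard Gaussian patterns, all $\lambda,T>0$, and $0<\alpha<\alpha_*(\lambda,T)$,*

$$
\frac1N\log\tau\ \longrightarrow\ \Delta:=\min\{\Delta_{\rm coll},\Delta_{\rm riv}\}\in(0,\infty)
$$

*in probability. In particular, the limit does not depend on $p$.*

**Two escape channels.** The memory is lost either to the collective crosstalk or to a single rival pattern. Both mechanisms were proposed in [8], and on the sphere in [10]. The theorem gives their exact rates and shows that there is no faster route. At the reference point $(\lambda,\alpha,T)=(0.5,0.15,0.4)$ of [8], Eqs. (8) and (9) give $\Delta_{\rm coll}\simeq0.34$ and $\Delta_{\rm riv}\simeq0.19$, in agreement with the two barriers quoted there. Unlike the barrier of [8], $\Delta$ stays positive up to the line (6).

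## V. Discussion

We have reduced the quenched thermodynamics of the softmax memory to two convex functions of one variable. For Gaussian patterns they give four phases, with a new phase at high temperature. The same formula, applied to other kernels, gives the static input for the dynamical capacity and the lifetime.

The results have several limitations. They concern the adiabatic energy (1), and do not address the hidden-sector fluctuations or the polynomial Models A and C of [8]. The attention law and the exact lifetime exponent are proved only for Gaussian patterns. Finally, $\tau$ is the first loss of attention, and we do not follow the trajectory afterwards.

Natural next questions are the critical window around $\alpha_*$, the prefactor of $\tau$, and the sequence of patterns visited after the first escape.

## Appendix A: Details on the variational formula

### 1. Two lemmas

The first lemma plays the role of Rosenthal's inequality.

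**Lemma A1.** *Let $Y_\mu\ge0$ be finitely many independent variables, let $\bar Y\in(0,\infty)$ satisfy $\bar Y\ge\sum_\mu\mathbb EY_\mu$, and put $U=\sum_\mu\min\{Y_\mu/\bar Y,1\}$. Then*

$$
\sum_\mu Y_\mu\le U\max\{\bar Y,\max_\mu Y_\mu\},\qquad \mathbb Ee^{U}\le e^{e-1}.
$$

*Proof.* The first claim follows from $Y=\min\{Y/\bar Y,1\}\max\{\bar Y,Y\}$. The second follows from independence and $e^t\le1+(e-1)t$ on $[0,1]$. ∎

The second is a conditional form of the tilting step in the Gärtner–Ellis theorem. When $g(\theta)$ is finite and $N$ is large, define on $\{0<M_\theta<\infty\}$ a probability measure and a random variable by

$$
Q_\theta(d\xi,dv)=e^{-Ng_N(\theta)}M_\theta(v)^{\theta}\rho(dv)\;e^{N\iota(\xi,v)}\pi(d\xi),
\qquad
\iota=\frac1N\log\frac{k^{1/\theta}}{M_\theta}.
$$

Note that $\int e^{N\iota}d\pi=1$ for each such $v$.

**Lemma A2.** *Let $g(\theta)$ and $g(\theta')$ be finite, $\theta\ne\theta'$, and put $\sigma=\frac{g(\theta')-g(\theta)}{\theta-\theta'}$. For every $\epsilon>0$, w.h.p. under $Q_\theta$, we have $\iota\le\sigma+\epsilon$ if $\theta'<\theta$, and $\iota\ge\sigma-\epsilon$ if $\theta'>\theta$. In particular, $\iota\to-g'(\theta)$ in $Q_\theta$-probability wherever $g$ is differentiable.*

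*Proof.* Put $t=\theta/\theta'-1$ and $D(v)=Q_\theta[e^{Nt\iota}\mid v]=M_{\theta'}/M_\theta^{1+t}$. Then

$$
Q_\theta[D^{\theta'}]\le e^{N(g_N(\theta')-g_N(\theta))}=e^{N\theta't\sigma+o(N)}.
$$

Markov's inequality gives $D(v)\le e^{N(t\sigma+\epsilon)}$ w.h.p. Applied again conditionally on $v$, it gives $t\iota\le t\sigma+2\epsilon$ w.h.p. Divide by $t$ and use that $\epsilon$ is arbitrary. ∎

### 2. Upper bound

This part does not use regularity. Fix $\theta>s$ and $\theta'>0$ with $G(\theta)$ and $\Psi(\theta')$ finite. For each $v$, apply Lemma A1 to $Y_\mu=k(\xi_\mu,v)^{1/\theta}$ and $\bar Y=N_hM_\theta(v)$. The points with $\bar Y=0$ almost surely contribute nothing.

Let $U_\mu$ be $U$ with its $\mu$th term removed. It is independent of $\xi_\mu$, and every moment of $U$ and $U_\mu$ is bounded uniformly in $v$ and $N$. Since $U\le1+U_\mu$,

$$
Z_s\le Z_\theta\le\int U^\theta\bar Y^\theta\,d\rho+V,
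\qquad
V=\int\max_\mu X_\mu\,d\rho,
\qquad
X_\mu=(1+U_\mu)^\theta k(\xi_\mu,v).
$$

The first integral has mean at most $e^{NG(\theta)+o(N)}$.

If $\theta'\le1$, use $\max_\mu X_\mu\le(\sum_\mu X_\mu^{1/\theta'})^{\theta'}$ and Jensen's inequality, as in [13], to get

$$
\mathbb EV\le C\int(N_hM_{\theta'})^{\theta'}d\rho=e^{NG(\theta')+o(N)}.
$$

If $\theta'\ge1$, use the subadditivity of $t^{1/\theta'}$, and then Jensen's inequality conditionally on $\xi_\mu$, to get

$$
\mathbb EV^{1/\theta'}\le\sum_\mu\mathbb E\Big(\int X_\mu\,d\rho\Big)^{1/\theta'}
\le CN_h\int W^{1/\theta'}d\pi=e^{NH(\theta')/\theta'+o(N)}.
$$

By Markov's inequality, $N^{-1}\log Z_s\le\max\{G(\theta),\Psi(\theta')\}+\epsilon$ w.h.p. Optimizing over $\theta$ and $\theta'$ gives the upper bound in Eq. (4).

### 3. Lower bound

Assume that the model is regular.

**The bound $\inf_{\theta>s}G$.** Take $\theta$ with $G'(\theta)>0$. Put $d=-g'(\theta)\in[0,\alpha)$, fix $0<\epsilon<\alpha-d$, and let $A_v=\{\xi:|\iota(\xi,v)-d|\le\epsilon\}$. By Lemma A2, the set of $v$ with $Q_\theta(A_v\mid v)\ge\frac12$ has $Q_\theta$-measure tending to one. For these $v$ we have $\pi(A_v)\ge\frac12e^{-N(d+\epsilon)}$.

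The number of patterns in $A_v$ is then binomial with diverging mean. By Chebyshev's inequality it is at least $n=\frac14N_he^{-N(d+\epsilon)}$ w.h.p., uniformly in these $v$. By Fubini's theorem and Markov's inequality, w.h.p. this holds on a set of $v$ of $Q_\theta$-measure at least $\frac12$. Since $k\ge M_\theta^\theta e^{N\theta(d-\epsilon)}$ on $A_v$,

$$
Z_s\ge\tfrac12\,n^s\,e^{N\theta(d-\epsilon)}e^{Ng_N(\theta)}\qquad\text{w.h.p.}
$$

As $\epsilon\to0$, the exponential rate of the right side tends to

$$
g(\theta)+\theta d+s(\alpha-d)=G(\theta)+(s-\theta)G'(\theta).
$$

Let $\theta_1=\inf\{\theta:G'(\theta)>0\}$, which is finite because $G\to\infty$. If $s>\theta_1$, choose $\theta=s$. If $s\le\theta_1$, let $\theta\downarrow\theta_1$. Then $(s-\theta)G'(\theta)\to0$: either $\theta_1>0$ and regularity gives $G'(\theta_1)=0$, or $\theta_1=s=0$ and $0<G'\le\alpha$. In every case the rate is at least $\inf_{\theta>s}G$.

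**The bounds $\inf G$ and $\inf H$.** Since $Z_s\ge Z_0$, it remains to show that $Z_0$ has rate at least $\inf\Psi$. The previous step with $s=0$ gives the rate $\inf G$. Now apply that step to a one-point visible space with kernel $W$, for which $g_N$ is replaced by $h_N$. It shows that $\max_\mu W(\xi_\mu)$ has rate at least $\inf H$, and $Z_0\ge\max_\mu W(\xi_\mu)$.

**The remaining case.** Suppose that $\inf\Psi>\max\{\inf G,\inf H\}$. Then there are $\theta_a>1>\theta_b$ with

$$
G(\theta_a),\ H(\theta_b)<\inf\Psi\le G(1)=H(1),
$$

and $g(1)=h(1)\le h(\theta_b)<\infty$. Put $\bar W=\int W\,d\pi=e^{Ng_N(1)}$. The $\xi$-marginal of $Q_1$ is $W\pi/\bar W$.

Apply Lemma A2 to $k$ with $(\theta,\theta')=(1,\theta_a)$, where $\sigma>\alpha$, and to $W$ with $(1,\theta_b)$, where $\sigma<\alpha$. For some $\epsilon>0$, the set

$$
A=\big\{(\xi,v):\ \iota(\xi,v)\ge\alpha+\epsilon,\ \ W(\xi)\le e^{N(\alpha-\epsilon)}\bar W\big\}
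$$

therefore satisfies $Q_1(A)\to1$. With $k_\mu=k(\xi_\mu,v)$ and $a_\mu=\mathbf 1_A(\xi_\mu,v)$,

$$
Z_0\ge\sum_\mu\int k_\mu a_\mu\,d\rho-\sum_{\mu\ne\nu}\int k_\mu a_\mu a_\nu\,d\rho ,
$$

because the combined integrand is nonpositive when two or more $a_\mu$ equal one.

The first sum has mean $(1-o(1))N_h\bar W$ and independent terms bounded by $e^{N(\alpha-\epsilon)}\bar W$. Its variance is thus $o((N_h\bar W)^2)$. For each $v$ we have $\pi(\iota\ge\alpha+\epsilon)\le e^{-N(\alpha+\epsilon)}$, so the second sum has mean $o(N_h\bar W)$. Hence $Z_0\ge\frac12N_h\bar W$ w.h.p., which has rate $G(1)\ge\inf\Psi$. This proves Theorem 1 for regular models.

### 4. Product ensembles and examples

For product ensembles, $g_N$ and $h_N$ do not depend on $N$, and only the lower bound needs proof. Multiply $k$ by $\prod_i\mathbf 1\{|\xi_i|\le R,\,|v_i|\le R\}$, which decreases $Z_s$. For large $R$, the truncated functions $G^R,H^R$ are finite and smooth. They tend to infinity with $\theta$ once a pattern entry lies in $[-R,R]$ with probability above $e^{-\alpha}$. The truncated model is then regular.

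Extend all functions to $\theta=0$ by their right limits. By monotone convergence, and an exchange of suprema at $\theta=0$, we have $G^R\uparrow G$ and $H^R\uparrow H$ on $[0,\infty)$. For an increasing sequence of continuous coercive functions, the minima over a closed half-line converge to the minimum of the limit. Including the endpoints does not change the infima in Eq. (4), since $g$ and $h$ are nonincreasing. This completes the proof of Theorem 1. ∎

The first two rows of Table I are direct integrations. The last two follow by Laplace's method, since the squared cosine of a uniform direction with a fixed one has rate $-\frac12\log(1-y)$. The bound $M_\theta^\theta\le e^{\beta\sqrt N|v|}$ controls large $|v|$. The maximized expressions are strictly concave, so the maximizers are unique and $g$ is differentiable. Also $g\ge0$, so these models are regular.

## Appendix B: Details on the Gaussian phases

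### 1. Proof of Corollary 2

For $\theta>\beta$, with $u=\beta/\theta$,

$$
G'(\theta)=\alpha-\frac{\beta}{2\theta(\theta-\beta)},
\qquad
H'(\theta)=\alpha-\frac12\Big[\frac u{1-u}+\log(1-u)\Big].
$$

Thus $G$ is minimal at $\theta_*$, with value $\varphi_{\rm S}$. The function $H$ is minimal at $u=\varepsilon/(1+\varepsilon)$, that is, at $\theta=T_{\rm F}/T$, with value $\varphi_{\rm F}$.

If $T\ge T_{\rm S}$, then $\theta_*\le1$ and $\inf\Psi=\varphi_{\rm S}$. If $T\le T_{\rm F}$, the minimum of $H$ lies in $[1,\infty)$ and $\inf\Psi=\varphi_{\rm F}$. In between, $G$ decreases up to $1$ and $H$ increases from $1$, so $\inf\Psi=\varphi_{\rm C}$. Hence $\inf\Psi=\varphi_0$.

Finally, $s\ge\theta_*$ is equivalent to $T\le T_{\rm P}$, and in that case $\inf_{\theta>s}G=G(s)=\varphi_{\rm P}$. Otherwise $\inf_{\theta>s}G=\inf G\le\inf\Psi$. ∎

### 2. Proof of Theorem 3

**Concentration of the radius.** Write $r=|v|^2/N$. Since $s<\theta_*<1$, monotonicity in $s$ and Jensen's inequality bound the mean of the integrand of $Z_s$ by $(N_hM_{\theta_*})^{\theta_*}$. The $v$-marginal of $Q_{\theta_*}$ is $\mathcal N(0,r_*I)$, where

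$$
r_*=\frac{T}{1-\beta/\theta_*}=2\alpha\theta_*^2T^2 .
$$

The set $\{|r-r_*|>\delta\}$ therefore contributes at most $e^{N(\varphi_{\rm S}-c)}$ to $\mathbb EZ_s$, with $c=c(\delta)>0$. By Corollary 2, its Gibbs measure tends to zero in probability. We may thus restrict to $|r-r_*|\le\delta_N$ for some deterministic $\delta_N\to0$.

**One direction.** Let $\bar\Phi$ be the standard Gaussian tail. Define $a_N\sim\sqrt{2\alpha N}$ by $N_h\bar\Phi(a_N)=1$, and for a unit vector $\omega$ put $\eta_\mu(\omega)=a_N(\xi_\mu\cdot\omega-a_N)$. These points have intensity $(1+o(1))e^{-\eta-\eta^2/2a_N^2}\le2e^{-\eta}$. On every half-line $[-K,\infty)$ they converge to a Poisson process of intensity $e^{-\eta}$. For $v=\sqrt{rN}\,\omega$,

$$
\sum_\mu e^{\lambda\xi_\mu\cdot v}=e^{\lambda a_N\sqrt{rN}}\,S_N(\omega),
\qquad
S_N(\omega)=\sum_\mu e^{\eta_\mu(\omega)/x_N},
\qquad
x_N=\frac{a_N}{\lambda\sqrt{rN}} .
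$$

Take any sequence $r\to r_*$, so that $x_N\to x$. Since $x<1$, the mean contribution to $S_N$ of the points below $-K$ tends to zero as $K\to\infty$, uniformly in large $N$. The ranked terms of $S_N$ therefore converge in law in $\ell^1$ to the points of a Poisson process of intensity $xt^{-x-1}dt$. Let $S$ be the sum of these points. For $s<s'<x$,

$$
S_N^{s'}\le1+\sum_{\eta_\mu\le0}e^{\eta_\mu/x_N}+\sum_{\eta_\mu>0}e^{s'\eta_\mu/x_N}.
$$

The right side has bounded mean, so $S_N^s$ is uniformly integrable.

**Averaging over directions.** Suppose that $|\omega\cdot\omega'|\le\frac12$. A given pattern has both $\eta_\mu(\omega)$ and $\eta_\mu(\omega')$ above $-K$ with probability at most $\bar\Phi\big(2(a_N-K/a_N)/\sqrt3\big)=o(1/N_h)$. The two point processes therefore converge jointly to independent limits. All but a vanishing fraction of pairs of directions satisfy this condition.

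Truncate $S_N^s$, compute the variance of the spherical average, and remove the truncation by uniform integrability. This gives

$$
\int S_N(\omega)^sF(f^\downarrow)\,d\omega\longrightarrow\mathbb E[S^sF]\quad\text{in }L^1,
$$

where $d\omega$ is the uniform probability measure and, on the right, $F$ is evaluated at the normalized Poisson points.

This holds along every sequence $r\to r_*$, hence uniformly for $|r-r_*|\le\delta_N$. The remaining radial weight is deterministic. Integrating against its normalization, and dividing by the case $F=1$, yields $\langle F\rangle\to\mathbb E[S^sF]/\mathbb E[S^s]$ in probability.

By [15, Prop. 14], tilting the law of the normalized points by $S^{-\vartheta}$, for $\vartheta>-x$, gives $\mathrm{PD}(x,\vartheta)$. A size-biased pick from $\mathrm{PD}(x,-s)$ has law $\mathrm{Beta}(1-x,x-s)$ [15]. Its mean $(1-x)/(1-s)$ is the expected sum of the squared weights. ∎

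## Appendix C: Details on retrieval

### 1. From static probabilities to hitting times

Sub-Gaussian entries satisfy $\mathbb Ee^{c\zeta^2}<\infty$. By a union bound, there is a constant $K$ with $\max_\mu|\xi_\mu|\le K\sqrt N$ w.h.p. Fix such patterns, and write $\mathbf P$ and $\mathbf E$ for probability and expectation over the noise.

The function $\ell$ of Eq. (7) is convex and $2K\lambda\sqrt N$-Lipschitz. The lifetime $\tau$ is the exit time from $D=\{\ell<a\}$, where $a=\log(1/p-1)$. The drift in Eq. (5) equals $-(v-\xi_1)+\Xi(v)$, with

$$
\Xi=\sum_{\mu\ge2}f_\mu(\xi_\mu-\xi_1),\qquad|\Xi|\le2K\sqrt N\min\{1,e^\ell\}.
$$

**Lemma C1.** *Fix $\delta>0$. For large $N$ and all $t>0$ the following hold, with constants uniform over the patterns above.*

*(a) If $\ell(\xi_1)<-3\delta N$, then $\mathbf P(\tau\le t)\le(Nt+1)\big[\gamma(\ell\ge-3\delta N)+e^{-cN^2}\big]$.*

*(b) There is a probability measure $\tilde\gamma$ with $C^{-1}\gamma\le\tilde\gamma\le C\gamma$ such that $\mathbf P(\tau>1+t)\le e^{CN}\tilde\gamma(D)^{ct}$.*

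*Proof.* Let $w_t$ be the Ornstein–Uhlenbeck process obtained by deleting $\Xi$, with the same start and noise. Its law is $\mathcal N(\xi_1,T(1-e^{-2t})I)$.

(a) Let $\tau'\le\tau$ be the first time at which $\ell(v_t)\ge-\delta N$. Since $\frac d{dt}(v-w)=-(v-w)+\Xi(v)$, we have $|v_t-w_t|\le2K\sqrt Ne^{-\delta N}$ up to time $\tau'$. Hence $\ell(w_{\tau'})\ge-2\delta N$ when $\tau'<\infty$. If $\tau\le t$, there is thus an integer $0\le j\le Nt$ for which

$$
\ell(w_{j/N})\ge-3\delta N
\qquad\text{or}\qquad
\sup_{0\le u\le1/N}|w_{j/N+u}-w_{j/N}|\ge\frac{\delta\sqrt N}{2K\lambda}.
$$

The set $\{\ell<-3\delta N\}$ is convex and contains $\xi_1$, and the law of $w_{j/N}$ is a contraction of $\gamma$ toward $\xi_1$. The first event therefore has probability at most $\gamma(\ell\ge-3\delta N)$.

The increment in the second event is $(e^{-u}-1)(w_{j/N}-\xi_1)$ plus $e^{-u}$ times an $N$-dimensional Brownian motion run for a time at most $C/N$. Gaussian tail bounds and Lévy's maximal inequality bound its probability by $e^{-cN^2}$. Sum over $j$.

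(b) Up to a constant, $E=\frac12|v-\xi_1|^2-\lambda^{-1}\log(1+e^\ell)$. Replace $\log(1+e^\ell)$ by $\chi(\ell)$, where $\chi$ is smooth, agrees with it for $\ell\le a$, and is constant for $\ell\ge a+1$. This leaves the process killed outside $D$ unchanged. The modified process is reversible for $\tilde\gamma\propto e^{s\chi(\ell)}\gamma$, and $\chi$ is bounded.

The Gaussian logarithmic Sobolev inequality has a constant independent of dimension. By the Holley–Stroock lemma, a bounded change of potential multiplies this constant by a bounded factor [21]. Together with Jensen's inequality, this gives for $\phi\in C_c^\infty(D)$

$$
\log\frac1{\tilde\gamma(D)}\int\phi^2d\tilde\gamma\le\operatorname{Ent}_{\tilde\gamma}(\phi^2)\le C\int|\nabla\phi|^2d\tilde\gamma .
$$

The killed semigroup therefore has norm at most $\tilde\gamma(D)^{ct}$ on $L^2(\tilde\gamma)$. In particular, the survival probability $\phi_t(v)=\mathbf P_v(\tau>t)$ satisfies $\|\phi_t\|_{L^2(\gamma)}\le C\tilde\gamma(D)^{ct}$.

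Since $|\Xi|\le2K\sqrt N$, the Girsanov density of $v$ relative to $w$ on $[0,1]$ has second moment at most $e^{CN}$. The law of $w_1$ has density at most $(1-e^{-2})^{-N/2}$ relative to $\gamma$. The Markov property and the Cauchy–Schwarz inequality now give

$$
\mathbf P(\tau>1+t)\le\mathbf E\,\phi_t(v_1)\le e^{CN}\|\phi_t\|_{L^2(\gamma)}.\qquad∎
$$

### 2. Proof of Theorem 4

Let $v=\xi_1+\sqrt Tz$ with $z$ a standard Gaussian vector. Realize $\xi_1$ and $z$ as initial segments of infinite i.i.d. sequences, and condition on these sequences. Then $e^{\ell(v)}$ is $Z_1$ for the other $N_h-1$ patterns, a one-point visible space, and the kernel $e^{\lambda(\xi-\xi_1)\cdot v}$. By the strong law of large numbers and monotonicity in $\theta$, almost surely for all $\theta>0$,

$$
g_N(\theta)=h_N(\theta)=\frac\theta N\sum_i\Lambda(\lambda v_i/\theta)-\frac\lambda N\,\xi_1\cdot v\ \longrightarrow\ \theta\,\Gamma(\lambda/\theta)-\lambda .
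$$

The function $\Gamma$ is nonnegative. It is differentiable, being a finite average of differentiable convex functions. Theorem 1 therefore applies and gives, in probability,

$$
\frac{\ell(v)}N\longrightarrow\ell_*=\lambda\inf_{0<u<\lambda}\frac{\alpha+\Gamma(u)-u}{u}.
$$

This limit is negative for $\alpha<\alpha_*$ and positive for $\alpha>\alpha_*$.

Let $\bar\ell=\int\ell\,d\gamma$. Gaussian concentration for Lipschitz functions [21] gives $\gamma(|\ell-\bar\ell|\ge\delta N)\le2e^{-c\delta^2N}$. Hence $\bar\ell/N\to\ell_*$ in probability.

If $\ell_*<0$, take any $\delta\le|\ell_*|/6$. By Jensen's inequality, w.h.p. $\ell(\xi_1)\le\bar\ell<-4\delta N$. Then $\gamma(\ell\ge-3\delta N)\le e^{-cN}$, and Lemma C1(a) gives an exponential lifetime.

If $\ell_*>0$, then $\tilde\gamma(D)\le e^{-cN}$ w.h.p. Lemma C1(b) with a large constant $t$ gives $\tau\le1+t$ w.h.p.

For Gaussian patterns $\Gamma(u)=u^2(1+T)/2$, which yields Eq. (6). ∎

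### 3. Proof of Theorem 5

Condition on $\xi_1$, with $|\xi_1|^2/N\to1$, and put

$$
m=\frac{\xi_1\cdot v}N,\qquad r=\frac{|v|^2}N,\qquad q(v)=\frac{m_+^2}{2r}.
$$

Under $\mathcal N(\xi_1,I/b)$, the component of $v$ along $\xi_1$ is Gaussian, and the squared transverse norm is an independent scaled chi-square variable. Hence $(m,r)$ obeys a large deviation principle with good rate function $R_b$.

By the contraction principle [14], $q$ has rate $J_b$. Indeed, for $m\ge0$ and $y=\sqrt{br}$,

$$
R_b=\tfrac12\big[y^2-2y\sqrt{2bq}+b-1-\log\big(y^2(1-2q)\big)\big],
$$

which is minimal at $y^2=y\sqrt{2bq}+1$. For $m\le0$ we have $R_b\ge b/2=J_b(0)$. The function $J_b$ is strictly convex, because

$$
J_b'(q)=\frac1{1-2q}-\frac12\Big(b+\sqrt{b^2+2b/q}\Big)
$$

is strictly increasing.

**The rival channel.** Let $\mathcal R=\{v:\max_{\mu\ge2}(\xi_\mu-\xi_1)\cdot v\ge0\}$. Then $\gamma(\mathcal R)$ is $Z_0$ for $\rho=\gamma$ and the kernel $k=\mathbf 1\{(\xi-\xi_1)\cdot v\ge0\}$. For this kernel, uniformly in $v\neq0$ and $\xi\neq\xi_1$,

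$$
M_\theta(v)=\bar\Phi\Big(\frac{\xi_1\cdot v}{|v|}\Big)=e^{-Nq(v)+o(N)},
\qquad
W(\xi)=\bar\Phi\Big(\sqrt\beta\,\frac{\xi_1\cdot(\xi_1-\xi)}{|\xi_1-\xi|}\Big)=e^{-N\beta q(\xi_1-\xi)+o(N)}.
$$

Since $\xi_1-\xi\sim\mathcal N(\xi_1,I)$, Varadhan's lemma [14] gives

$$
-G(\theta)=\min_q\big[J_\beta(q)+\theta(q-\alpha)\big],
\qquad
-H(\theta)=\min_q\big[\beta q+\theta(J_1(q)-\alpha)\big].
$$

The minimizers are unique, so $G$ and $H$ are differentiable. Also $G(\theta)\ge\alpha\theta-\beta/2$, so the model is regular. By Theorem 1, in probability,

$$
-\frac1N\log\gamma(\mathcal R)\longrightarrow\max\Big\{\sup_{0<\theta\le1}(-G),\ \sup_{\theta\ge1}(-H)\Big\}=\Delta_{\rm riv}.
\tag{C1}
$$

The last equality is the minimax theorem. It applies because the brackets are affine in $\theta$, and convex and lower semicontinuous in $q\in[0,\frac12]$ once we set $J_b(\frac12)=\infty$.

**No other channel contributes.** Fix a small $\delta>0$. Let $u=\min\{\lambda,\sqrt{2\alpha/r}\}$, the minimizer in $\psi(r)$. Apply Lemma A1 to $Y_\mu=e^{u(\xi_\mu-\xi_1)\cdot v}$, $\mu\ge2$, with $\bar Y=e^{Nu(\psi(r)-m)}$. Since $u\le\lambda$,

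$$
e^{u\ell/\lambda}\le\sum_{\mu\ge2}Y_\mu\le U\max\{\bar Y,\max_\mu Y_\mu\}.
$$

Outside $\mathcal R\cup\{m\le\psi(r)\}$ the maximum is at most one, so $\ell\ge\delta N$ forces $U\ge e^{u\delta N/\lambda}$.

Choose $r_0$ with $\gamma(r>r_0)\le e^{-N\Delta}$. On $r\le r_0$, $u$ is bounded below. By Lemma A1, the set of such $v$ with $U\ge e^{u\delta N/\lambda}$ has doubly exponentially small expected $\gamma$-measure. Eq. (C1) and the large deviation upper bound for the closed set $\{m\le\psi(r)\}$ now give

$$
\gamma(\ell\ge\delta N)\le e^{-N(\Delta-\delta)}\qquad\text{w.h.p.}
\tag{C2}
$$

**Both channels are realized.** First, $\mathcal R\subset\{\ell\ge0\}$. Second, take any deterministic sequence of points $v$ whose coordinates $(m,r)$ converge. Theorem 1 with a one-point visible space, as in the previous subsection, gives $\ell(v)/N\to\lambda(\psi(r)-m)$ in probability.

Let $\mathcal B$ be a compact neighborhood of a minimizer in Eq. (8) on which $\lambda(\psi(r)-m)\ge-\delta/2$. By compactness, $\ell(v)\ge-\delta N$ with probability tending to one, uniformly over $v$ with $(m,r)\in\mathcal B$. By Fubini's theorem and Markov's inequality, w.h.p. this holds on at least half of the $\gamma$-mass of $\{(m,r)\in\mathcal B\}$. That mass is at least $e^{-N\Delta_{\rm coll}-o(N)}$. Together with Eq. (C1), this gives

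$$
\gamma(\ell\ge-\delta N)\ge e^{-N(\Delta+\delta)}\qquad\text{w.h.p.}
\tag{C3}
$$

**Matching the two levels.** Since $\alpha<\alpha_*<\frac12$, a union bound gives w.h.p. $(\xi_1-\xi_\mu)\cdot\xi_1\ge c_0N$ for all $\mu\ge2$, where $c_0=(1-\sqrt{2\alpha})/2$. The translation by $-\kappa\xi_1$, with $\kappa=2\delta/(\lambda c_0)$, therefore raises $\ell$ by at least $2\delta N$.

For any measurable set $A$, Hölder's inequality applied to the density of a shifted Gaussian gives

$$
\gamma(A)\le\gamma(A-\kappa\xi_1)^{1-\delta}\exp\frac{\beta\kappa^2|\xi_1|^2}{2\delta}.
$$

Hence $\gamma(\ell\ge-\delta N)\le\gamma(\ell\ge\delta N)^{1-\delta}e^{C\delta N}$, with $C$ independent of $\delta$. Combining this with Eqs. (C2) and (C3), we obtain w.h.p.

$$
e^{-N(\Delta+C\delta)}\le\gamma(\ell\ge\delta N)\le\gamma(\ell\ge-\delta N)\le e^{-N(\Delta-C\delta)}.
\tag{C4}
$$

**The lifetime.** For small $\delta$, the hypothesis of Lemma C1(a) holds w.h.p. by the proof of Theorem 4. That lemma and Eq. (C4) at $3\delta$ give $\tau\ge e^{N(\Delta-C\delta)}$ w.h.p.

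In the other direction, $\tilde\gamma(D)\le\exp[-C^{-1}\gamma(\ell\ge\delta N)]$. Lemma C1(b) and Eq. (C4) then give $\tau\le e^{N(\Delta+C\delta)}$ w.h.p. Letting $\delta\to0$ proves the convergence. The limit is finite by Eq. (8) and positive by Theorem 4. ∎

## References

[1] J. J. Hopfield, Neural networks and physical systems with emergent collective computational abilities, Proc. Natl. Acad. Sci. USA **79**, 2554 (1982).

[2] D. Krotov and J. J. Hopfield, Dense associative memory for pattern recognition, NeurIPS (2016).

[3] M. Demircigil, J. Heusel, M. Löwe, S. Upgang, and F. Vermet, On a model of associative memory with huge storage capacity, J. Stat. Phys. **168**, 288 (2017).

[4] H. Ramsauer et al., Hopfield networks is all you need, ICLR (2021).

[5] D. Krotov and J. J. Hopfield, Large associative memory problem in neurobiology and machine learning, ICLR (2021).

[6] C. Lucibello and M. Mézard, Exponential capacity of dense associative memories, Phys. Rev. Lett. **132**, 077301 (2024).

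[7] B. Derrida, Random-energy model: An exactly solvable model of disordered systems, Phys. Rev. B **24**, 2613 (1981).

[8] T. Ota and M. Taki, Phases in a class of associative memories via hidden neurons, arXiv:2609.10976.

[9] T. Petrova, E. Polyachenko, and R. State, Geometric entropy and retrieval phase transitions in continuous thermal dense associative memory, arXiv:2604.07401.

[10] T. Petrova, E. Polyachenko, and R. State, Thermodynamic approach and saddle-dominated capacity of the LSE dense associative memory, arXiv:2612.18354.

[11] L. Yu and V. Y. F. Tan, Rényi resolvability and its applications to the wiretap channel, arXiv:1707.00810.

[12] N. Merhav, A statistical-physics refinement of soft covering, arXiv:2605.01839.

[13] R. G. Gallager, A simple derivation of the coding theorem and some applications, IEEE Trans. Inf. Theory **11**, 3 (1965).

[14] A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed. (Springer, 1998).

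[15] J. Pitman and M. Yor, The two-parameter Poisson–Dirichlet distribution derived from a stable subordinator, Ann. Probab. **25**, 855 (1997).

[16] D. Ruelle, A mathematical reformulation of Derrida's REM and GREM, Commun. Math. Phys. **108**, 225 (1987).

[17] A. Alswaidan and J. D. Varner, Stochastic attention via Langevin dynamics on the modern Hopfield energy, arXiv:2603.06875.

[18] J. Scarlett, A. Guillén i Fàbregas, A. Somekh-Baruch, and A. Martinez, Information-theoretic foundations of mismatched decoding, arXiv:2003.11694.

[19] C. E. Shannon, Probability of error for optimal codes in a Gaussian channel, Bell Syst. Tech. J. **38**, 611 (1959).

[20] R. Holley and D. Stroock, Logarithmic Sobolev inequalities and stochastic Ising models, J. Stat. Phys. **46**, 1159 (1987).

[21] D. Bakry, I. Gentil, and M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators* (Springer, 2014), Ch. 5. The perturbation lemma is due to [20].
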